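\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Reliability limits of diagonal GO methods\\ on convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diagonal methods for Lipschitz global optimization (GO) over a box estimate the Lipschitz constant from observed slopes and a reliability parameter $r$. Their one-dimensional prototypes solve strictly convex problems with any $r>1$. It is shown that in every dimension $n\ge3$, for every choice of the parameters, each of the four methods compared by Kvasov, Pizzuti, and Sergeyev fails on some convex function: no limit point is optimal. For local tuning with Bisection on a thin three-dimensional box, the function can be linear. A modified local estimate is then proposed. With Bisection, on boxes whose edges differ by a factor of at most $8/3$, it solves all convex Lipschitz problems when $r\ge10^4n$. For even $n$, with the other parameters fixed, linear growth of $r$ is necessary for every estimate lying between the slope of the cell and the largest slope observed.
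\end{abstract}

\section{Introduction}

In \cite{KPS}, Kvasov, Pizzuti, and Sergeyev carried the local tuning technique of \cite{S95} over to the diagonal scheme of Pint\'er \cite{Pinter} for the global optimization (GO) problem
\begin{equation}
f^*=\min_{x\in D}f(x),\qquad D=[a,b]\subset\mathbb R^n,
\end{equation}
where $f$ has an unknown Lipschitz constant $L$ in the Euclidean norm.

A diagonal method splits $D$ into cells, by Bisection or by Partition $2^n$, and evaluates $f$ at both ends of the main diagonal of each cell. It replaces $L$ by the slopes seen along these diagonals, bounded from below by a small safeguard $\xi>0$ and multiplied by a factor slightly above a reliability parameter $r>1$. The traditional method uses one estimate for all cells. The algorithm of \cite{KPS}, called the NDAL, uses a separate estimate for each cell.

Two convergence theorems are given in \cite{KPS}. By the first, all limit points have the same value, and no trial has a smaller one. By the second, a global minimizer is a limit point if the estimate in its cell is eventually large enough. This hypothesis can be secured in advance by taking
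\begin{equation}\label{trivial}
r\xi\ge2L
\end{equation}
(see \cite[Theorem 2.1]{SK} for a lower bound with $\sqrt2$ in place of 2). Condition (\ref{trivial}), however, makes no use of the observed slopes.

More is true in one dimension. If $f$ has finitely many local minima, then for any $r>1$ every limit point is locally optimal \cite[Theorem 2.1]{LS}. In particular, strictly convex problems are always solved. It is natural to ask whether the theorems of \cite{KPS} can be strengthened in this way, at least for large $r$.

The known negative results on estimated Lipschitz constants \cite{HJL,SB} do not answer this question, since they hide a second well between the trial points. Convex counterexamples are known for direct search \cite{HZ,McK} and for greedy splitting that keeps a single box \cite{AGZG}. Diagonal methods, in contrast, never discard a cell, and their search becomes wider as $r$ grows.

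This paper gives a negative answer and shows how the estimate can be repaired.
\begin{description}
\item -- For any parameters, the NDAL with Bisection fails on a convex function in every dimension $n\ge2$, and on a linear function over a thin box in $\mathbb R^3$. For $n\ge3$, one fixed convex function defeats every $r$ once $\xi$ is small enough (Theorems \ref{linear}--\ref{single}).
\item -- For $n\ge4$, it does not help to keep the slopes from all ancestors of a cell. Up to a factor depending on $n$ and on the parameter $C$ defined below, condition (\ref{trivial}) cannot be weakened even for convex functions (Theorem \ref{hered}).
\item -- The other three methods of \cite{KPS} also fail on convex functions for any parameters: those with Partition $2^n$ for $n\ge2$, and the traditional method with Bisection for $n\ge3$ (Theorems \ref{part} and \ref{trad}).
\item -- On boxes with edge ratio at most $8/3$, Bisection with a modified local estimate solves all convex problems for $r\ge10^4n$. It solves weakly convex problems under a condition involving neither $L$ nor $\xi$. For even $n$, the order $n$ is optimal among the slope methods defined in Section \ref{scheme} (Theorems \ref{upper} and \ref{lower}).
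\end{description}

\section{The diagonal algorithms}\label{scheme}

For a cell $P=[a_P,b_P]$, the points $a_P,b_P$ are its \emph{ends}, $d_P=\|b_P-a_P\|$, $\ell_P$ is the length of its longest edge, and
\[
s_P=|f(b_P)-f(a_P)|/d_P
\]
is its \emph{slope}. A cell is \emph{regular} if all its edges are at least $\frac38\ell_P$. The \emph{family} of $P$ consists of its parent and all children of that parent; the family of $D$ is $\{D\}$.

The parameters are $r>1$, $C>0$, and $\xi>0$. The search starts with the single cell $D$ and trials at $a$ and $b$. Iteration $l=1,2,\dots$ runs as follows.
\begin{description}
\item {\bf Step 1.} For every current cell $P$ compute
\[
R_P=\tfrac12\bigl(K_Pd_P-f(a_P)-f(b_P)\bigr),\qquad
K_P=(r+C/l)\max\{\lambda_P,\gamma_P,\xi\},
\]
where $\gamma_P=\mu d_P/d^{\max}$ and $d^{\max}$ is the longest current diagonal.
\item {\bf Step 2.} Select a cell $T$ with the largest $R_T$.
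\item {\bf Step 3.} Put $x=a_T+\tau(b_T-a_T)$, where
\[
\tau=\frac12-\frac{f(b_T)-f(a_T)}{2\hat Kd_T},\qquad
\hat K=(4+C/l)\max\{\mu,\xi\}.
\]
\item {\bf Step 4.} Cut $T$ through $x$, either orthogonally to a longest edge (Bisection) or orthogonally to all $n$ axes (Partition $2^n$). Evaluate $f$ at the ends of the children.
\end{description}
Ties are broken arbitrarily. As in the convergence theory of \cite{KPS}, the stopping rule is switched off.

Let $\bar\mu$ be the largest slope of all cells generated so far. We speak of a \emph{slope method} if, at every iteration and for every current cell,
\begin{equation}\label{slope}
s_P\le\lambda_P\le\mu\le\bar\mu .
\end{equation}
In the NDAL, $\lambda_P$ is the largest slope in the family of $P$, and $\mu$ is the largest $\lambda_P$ over the current cells. By the \emph{traditional method} we mean the one that uses this same $\mu$ in place of every $\lambda_P$. Our results on the NDAL use no property of $\mu$ other than (\ref{slope}), so they also hold with $\mu=\bar\mu$.

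Multiplying $f$ and $\xi$ by the same positive number does not change the possible runs. Hence an example for a small $\xi$ gives, after \emph{scaling}, an example for any prescribed $\xi$.

Let $z_l$ be the least trial value known at the start of iteration $l$, and let $z=\lim z_l$. Let $Y'$ be the set of limit points of the trials and $X^*$ the set of global minimizers. Part (c) of the following lemma is essentially Theorem 1 of \cite{KPS}.

\begin{lemma}\label{basic}
Every slope method has the following properties.

(a) A child $P'$ of $P$ satisfies $\frac38d_P\le d_{P'}\le(1-0.3/n)d_P$ and $\ell_{P'}\ge\frac38\ell_P$. With Bisection, the children of a regular cell are regular.

(b) The cell selected at iteration $l$ satisfies $R_T>-z_l$.

(c) As $l\to\infty$, $d_T\to0$ and $R_T\to-z$. Moreover, $f=z$ on $Y'$.

(d) If $\Delta=\max_Df-z_1>0$ and $\bar L=\max\{L,\xi\}$, then always
\[
\gamma_P\le\Gamma d_P,\qquad \Gamma=4(r+C)\bar L^2/\Delta .
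\]
\end{lemma}
{\bf Proof.} By (\ref{slope}), $\frac38\le\tau\le\frac58$. A subdivision therefore reduces $d_P^2$ by at least $\frac{39}{64}\ell_P^2\ge\frac{39}{64n}d_P^2$, and (a) follows.

Since $s_P\le K_P/r$, every current cell satisfies
\begin{equation}\label{Rlow}
2R_P\ge(1-1/r)K_Pd_P-2\min\{f(a_P),f(b_P)\}.
\end{equation}
Every trial point remains an end of some current cell. Applying (\ref{Rlow}) at the best trial point gives (b).

By (a), only finitely many cells have a diagonal above a given positive number, so $d_T\to0$. Also $-z_l<R_T\le K_Td_T/2-z$ and $K_T\le(r+C)\bar L$. Thus $R_T\to-z$, and the values of $f$ on $T$ tend to $z$. This proves (c).

A cell containing a maximizer of $f$ has $R_P\le1.5(r+C)\bar Ld_P-\max_Df$. By (b), it can be selected only if $d_P>\Delta/(1.5(r+C)\bar L)$. Together with (a) and $d_D\ge\Delta/L$, this gives $d^{\max}\ge\Delta/(4(r+C)\bar L)$. Since $\mu\le L$, (d) follows. $\Box$

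\medskip
We say that a method \emph{fails} if $z>f^*$. If $f$ is convex, no limit point is then even a local minimizer. A cell is \emph{final} if it is generated but never selected. The method fails whenever, at some iteration, all current cells that meet $X^*$ are final, because the later trials then lie in a compact set disjoint from $X^*$.

\section{Counterexamples for local tuning with Bisection}

\begin{theorem}\label{linear}
For any $r,C,\xi$ there are a box $D\subset\mathbb R^3$ and a linear function on which the NDAL with Bisection fails.
\end{theorem}
{\bf Proof.} Put
\[
c=\Bigl(1+\frac1{9(4+C)}\Bigr)^{1/2}-1,\qquad A=\max\{9/c,\,2\xi\},\qquad B=8(r+C+2)A,
\]
and $\eta=1/(32(r+C)B^2)$. Take
\[
D=[0,1]\times[0,\eta]^2,\qquad f(x)=x_1+Bx_2-(B-A)x_3 .
\]
The only minimizer is $(0,0,\eta)$. Since $\Delta\ge1$ and $\bar L\le2B$, we have $2\Gamma\eta\le1$.

Call a cell \emph{full} if it has the form $[t,t+w]\times[0,\eta]^2$. Its end values are $t$ and $t+w+A\eta$, and its slope is at most $1+A/\sqrt2\le A$. If selected, it is cut with $\tau<\frac12$, and its first edge is cut if $w>\eta$.

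Let $Q$ be the first full cell with $t=0$ and $w\le\eta$. If it is never generated, the last cell containing the minimizer is final. So it is enough to show that $Q$ is never selected. Note that $d_Q\le2\eta$, and hence $\gamma_Q\le1$.

Let $l^*$ be the first iteration that cuts a second or third edge; it exists by Lemma \ref{basic}(c). Up to and including the selection at $l^*$, all cells are full and $\mu\le A$.

Suppose first that $l\le l^*$ and $Q$ is current. The parent of $Q$ has first edge $w_0\le\frac83\eta$, and $Q$ has the shortest diagonal in its family. Therefore
\[
\max\{\lambda_Q,\gamma_Q,\xi\}\,d_Q\le(A+3)\eta .
\]
Let $P$ be the current cell with upper end $(w_0,\eta,\eta)$, and let $P'$ be its sibling. Their parent has first edge $w\in[\eta,\frac83\eta]$, diagonal at most $4\eta$, and slope at least $A/4$. It was thus cut with $1-2\tau\ge1/(4(4+C))$. From
\[
d_P^2-d_{P'}^2=(1-2\tau)w^2,\qquad d_{P'}^2\le\tfrac94w^2
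\]
we get $d_P\ge(1+c)d_{P'}$. Hence $\lambda_Pd_P\ge s_{P'}d_P\ge(1+c)A\eta$. The sum of the end values of $P$ exceeds that of $Q$ by at most $6\eta$, so
\[
2(R_P-R_Q)\ge(r+C/l)(cA-3)\eta-6\eta>0 .
\]
Thus $Q$ is not selected.

Now consider $l>l^*$. The cell selected at $l^*$ has $w\le\eta$. It has $R_T>0$ by Lemma \ref{basic}(b), and so $t\le(r+C)A\eta$. Its subdivision produces a trial at $(t+w,\tau\eta,\eta)$ or at $(t,0,\tau\eta)$. In both cases the value is at most
\[
t+\eta+A\eta-\tfrac38B\eta\le-B\eta/4 .
\]
The family of $Q$ consists of full cells, so $R_Q\le(r+C)A\eta<B\eta/4\le-z_l$. By Lemma \ref{basic}(b), $Q$ is not selected. $\Box$

\medskip
All the remaining examples use regular boxes. Several of them follow the cells at a vertex of $D$ other than $a$ and $b$. Given a nonempty proper subset $S$ of $\{1,\dots,n\}$, introduce the coordinates
\[
u_j=x_j-a_j\quad(j\in S),\qquad u_j=b_j-x_j\quad(j\notin S).
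\]
The \emph{corner cells} are the cells $\{0\le u\le w\}$. One end of such a cell is obtained from $w$ by setting the coordinates in $S$ to zero, and the other by setting the remaining coordinates to zero.

Suppose that Bisection cuts edge $j$ of a corner cell $T$. Let $p$ be the end with $p_j=w_j$ and $q$ the other end. By Step 3, the new corner cell has $j$-th edge
\begin{equation}\label{corner}
w_j'=\frac{w_j}2\Bigl(1-\frac{f(p)-f(q)}{\hat Kd_T}\Bigr).
\end{equation}
The new trial points $p',q'$ are $p,q$ with the $j$-th coordinate replaced by $w_j'$. The new corner cell has ends $p',q$, and its sibling has ends $p,q'$.

\begin{lemma}\label{rounds}
Let $D$ have edges $1,\dots,1,\frac32$, let $S=\{1\}$, and let $f=\max\{u_n-1,g(u)\}$ with $0\le g\le\frac14$. For any slope method with Bisection, the first iteration leaves a corner cell with $w_n=\zeta\in[\frac9{16},\frac34]$. Each later cut of a corner cell $T$ multiplies an edge by $\frac12e^\theta$, where $|\theta|\le8\sqrt n\,s_T$.

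As long as these numbers $|\theta|$ sum to at most $\delta\le\frac1{50}$, the cuts occur in rounds $k=0,1,\dots$. In each round the edges $1,\dots,n-1$ are cut once in some order, and then edge $n$ is cut. At the start of round $k$ the edges are within a factor $e^\delta$ of $2^{-k},\dots,2^{-k},\zeta2^{-k}$.
\end{lemma}
{\bf Proof.} We have $f(a)=\frac12$ and $f(b)\le\frac14$, which gives the range of $\zeta$.

The current cell $P$ with end $a$ is regular, so its $n$-th edge $t$ satisfies $3d_P/(8\sqrt n)\le t\le\frac32$. Its end values differ by at least $\min\{t,\frac14\}\ge t/6$. Hence $\mu\ge1/(16\sqrt n)$ and $\hat K\ge1/(4\sqrt n)$ at all iterations. The bound on $\theta$ follows from (\ref{corner}) and from $|\ln(1\pm y)|\le2y$ for $0\le y\le\frac14$.

The order of the cuts follows from $\frac12e^{2\delta}<\zeta<e^{-2\delta}$. $\Box$

\medskip
If $\xi\le s_D$, then $\zeta$ does not depend on $g$ and equals
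\[
\zeta_C=\frac{3(3+C)}{4(4+C)} .
\]

\begin{theorem}\label{plane}
Let $n=2$ and let $D$ have edges $1,\frac32$. For any $r,C,\xi$ there is a convex piecewise linear function on which the NDAL with Bisection fails.
\end{theorem}
{\bf Proof.} Let $k$ be large, $\sigma=k^{-2}$, and $\eta=\zeta_C2^{-k}$. By scaling, assume $\xi=2^{-k}$. Use Lemma \ref{rounds} with
\[
g(u)=\sigma\max\{\,|2u_2-\eta|-\eta u_1/2,\ \eta u_1/2\,\}.
\]
The only minimizer is $u=(0,\eta/2)$. Also $z_1=g(1,0)=\sigma\eta/2$, and $\Gamma$ is bounded as $k\to\infty$.

Suppose that every corner cell is eventually selected. After the first iteration their slopes are at most $3\sigma$, so the lemma applies through round $k$ with $\delta=O(1/k)$. Let $Q$ be the corner cell created by the cut of edge 1 in round $k$. It has $w_2=\eta(1+O(1/k))$, so $Q$ and its ancestors are the only cells generated so far that contain the minimizer.

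The four points $p,q,p',q'$ of this cut have $u_2\in\{0,w_2\}$ and $u_1=O(2^{-k})$. Their values are all $\sigma\eta(1+O(1/k))$. Hence $\lambda_Qd_Q=O(\sigma\eta/k)$, while $\gamma_Qd_Q$ and $\xi d_Q$ are $O(4^{-k})$. At all later iterations,
\[
R_Q=-\sigma\eta(1+o(1))<-z_1\le-z_l .
\]
By Lemma \ref{basic}(b), $Q$ cannot be selected. So $Q$ or one of its ancestors is final, and the method fails. $\Box$

\medskip
For each fixed function, (\ref{trivial}) gives a value $r^*$ above which the method converges; compare \cite[Theorem 2.3]{LS}. The next theorem shows that $r^*$ cannot be chosen independently of $\xi$.

\begin{theorem}\label{single}
Let $n\ge3$ and let $D$ have edges $1,\dots,1,\frac32$. There is a convex Lipschitz function $f$ with the following property. For any $r$ and $C$ there is $\xi_0>0$ such that the NDAL with Bisection fails on $f$ for all $\xi\le\xi_0$.
\end{theorem}
{\bf Proof.} For $0<t\le1$ put
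\[
\omega(t)=1+0.1\sin\ln(1-\ln t),\qquad \psi(t)=t^{3/2}\omega(t),\qquad\psi(0)=0 .
\]
Since $|t\omega'|\le0.1$ and $|t^2\omega''|\le0.125$, we have $t^{1/2}\psi''\ge0.675-0.3-0.125>0$. So $\psi$ is convex. Use Lemma \ref{rounds} with the convex Lipschitz function
\[
g(u)=\max\Bigl\{\sigma\|u\|^2,\ \sigma\bigl(u_1^{3/2}+\psi(u_2)\bigr)-\min_ju_j\Bigr\}.
\]
The only minimizer of $f$ is $u=0$. In this proof, the constants in $O(\cdot)$ depend only on $n$.

A corner cell $T\ne D$ has slope $O(\sigma d_T^{1/2})$. By Lemma \ref{basic}(a), these slopes sum to $O(\sigma)$. Fix $\sigma=\sigma(n)$ so small that $g\le\frac14$ and Lemma \ref{rounds} applies to all rounds with $\delta=\frac1{50}$. This defines $f$ independently of the parameters. For $\xi\le1$ we have $\Gamma=O(r+C)$.

Suppose that every corner cell is eventually selected, and consider a late round $k$. The cut of edge 1 produces a point $q'$ whose coordinates are all of order $2^{-k}$. The second term of $g$ is negative there. Hence, from that iteration on,
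\begin{equation}\label{record}
z_l=O(4^{-k}).
\end{equation}
At the cut of edge $n$, the points $p,p'$ have $u_1=0$, and the points $q,q'$ have $u_2=0$. Therefore
\[
f(p)=f(p')=\sigma\psi(w_2),\qquad f(q)=f(q')=\sigma w_1^{3/2}=:h_k ,
\]
and $h_k$ is of order $2^{-3k/2}$. The logarithm of the ratio of these two values is
\[
X_k=\ln\omega(w_2)+\tfrac32\ln(w_2/w_1).
\]
The second term has modulus at most $0.06<\ln1.1$, and it changes by $O(2^{-k/2})$ from one round to the next. In the first term, $\ln(1-\ln w_2)=\ln k+\ln\ln2+O(1/k)$. Thus $X_{k+1}-X_k=O(1/k)$. Since $e^{2\pi}<600$, the sequence $X_k$ takes both signs on $[k_0,600k_0]$ for every large $k_0$. So $X_k=O(1/k_0)$ for some $k$ in this interval.

Let $Q$ be the corner cell at the end of that round, and let $\xi\le\xi_0=2^{-600k_0}$. Then
\[
\lambda_Qd_Q=O(h_k/k_0),\qquad\gamma_Qd_Q=O((r+C)4^{-k}),\qquad\xi d_Q=O(4^{-k}).
\]
If $k_0$ is large enough in terms of $n,r,C$, these bounds and (\ref{record}) give $R_Q\le-h_k/2<-z_l$ at all later iterations. So $Q$ is never selected, a contradiction. Hence some corner cell is final. $\Box$

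\medskip
One might try to repair the NDAL by giving it a longer memory. Call a slope method \emph{hereditary} if $\lambda_P$ never exceeds the largest slope in the families of $P$ and of all its ancestors. The NDAL is hereditary.

\begin{theorem}\label{hered}
Let $D=[0,1]^n$, $n\ge4$, and $(r+C)\xi\le2n^{-3/2}$. There is a convex piecewise linear function with $L=1$ on which every hereditary method with Bisection fails.
\end{theorem}
{\bf Proof.} Take $S=\{1,2\}$ and a small $h=2^{-k}$. With $\bar u=(u_1+\dots+u_n)/n$, put
\[
f=\max\Bigl\{-\min_ju_j,\ \ h(\bar u-1),\ \ \bar u-1+1/n\Bigr\}.
\]
Since $\min_ju_j\le\bar u$, the only minimizer has all coordinates equal to $h/(1+h)$. Also $\Delta\ge1/n$, so $\Gamma\le4n(r+C)$.

The function vanishes wherever some $u_j$ is zero. The ends of a corner cell have at least two zero coordinates, so $p'$ and $q'$ have at least one. All slopes in the families of corner cells are therefore zero, and corner cells are cut in half. It is enough to show that the corner cell $Q=\{0\le u_j\le h\}$ is never selected. It has $\lambda_Q=0$ and $2R_Q=K_Qd_Q$.

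Suppose that $Q$ is selected at iteration $l$, and let $P$ be the current cell with end $a$. If $d_P>\frac r{r-1}d_Q$, then $K_P\ge K_Q$, and (\ref{Rlow}) gives $R_P>R_Q$. Hence $d_P\le\frac r{r-1}\sqrt n\,h\le\frac12$ for small $h$.

So $P$ or one of its ancestors has its longest edge in $(\frac3{16},\frac12]$, and thus all its edges $t_j$ in $[\frac1{15},\frac12]$. The other end of that cell is $u=(t_1,t_2,1-t_3,\dots,1-t_n)$. At this point $\min_ju_j\ge\frac1{15}$ and $n\bar u\le n-1-\frac2{15}$. It follows that $z_l\le-h/n$ when $h\le\frac1{15}$. On the other hand, for small $h$,
\[
R_Q\le\tfrac12(r+C)\max\{\Gamma\sqrt n\,h,\ \xi\}\sqrt n\,h\le h/n .
\]
This contradicts Lemma \ref{basic}(b). $\Box$

\section{Counterexamples for the other methods}

With Partition $2^n$, no choice of the estimates helps.

\begin{theorem}\label{part}
Let $D=[0,1]^n$, $n\ge2$. For any $r,C,\xi$ there is a convex function on which every slope method with Partition $2^n$ fails. If $n\ge3$ and $(r+C)\xi\le4/\sqrt n$, one can take
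\[
f(x)=8(2x_1-x_2-x_3)^2+(x_2-x_3-1)^2 .
\]
\end{theorem}
{\bf Proof.} Let $n\ge3$. The stated function is constant in the direction $(1,\dots,1)$. Hence all cells are cubes, all slopes are zero, and $K_P=(r+C/l)\xi$. The minimizers have $x_2=1$ and $x_3=0$. A child $P$ of $D$ containing one of them has a lower end with $x_2=\frac12$, $x_3=0$, and $x_1\in\{0,\frac12\}$. Its end values are thus at least 2, and
\[
R_P\le(r+C)\xi\sqrt n/4-2\le-1=-z_1 .
\]
So all these children are final. Other values of $\xi$ are covered by scaling.

Let $n=2$. By scaling, assume $\xi\le1$. Put $v=x_1-x_2$, $H=2(r+C)$, and
\[
f_0=|v-\tfrac14|+\frac{x_1}{10},\qquad
f=\max\Bigl\{f_0,\ 2H\Bigl(1-\frac v\epsilon\Bigr),\ H\Bigl(1-\frac{1/2-v}\epsilon\Bigr)\Bigr\},
\]
where $\epsilon\le\frac14$ is chosen below. Then $f=f_0$ in the strip $\epsilon\le v\le\frac12-\epsilon$.

The first iteration creates four squares of zero slope. The one with $v=\frac12$ on its diagonal has end values $H$, and the others have end values at least $2H$. It is therefore selected next. This creates $X=[\frac12,\frac34]\times[\frac14,\frac12]$ with $f(a_X)=\frac1{20}$. All other current cells have zero slope and end values at least $H$.

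We show by induction that every later trial lies in $X$ and in the strip. While this holds, $\bar\mu\le2$. The cells outside $X$ then have $R_P\le(r+C)-H<-z_l$ and are not selected.

At the vertices $(\frac12,\frac12)$ and $(\frac34,\frac14)$ of $X$ we have $f_0\ge0.3$. A cell $P\subset X$ containing one of them has $R_P\le(r+C+2)d_P-0.3$. It can be selected only if $d_P>1/(4(r+C+2))$. This bounds the number of generations between $X$ and such cells. Their edges are therefore at least some $\epsilon>0$ depending only on $r$ and $C$. Every end of a cell in $X$ is then at $\ell_1$-distance at least $\epsilon$ from both vertices. On $X$ these distances are $v$ and $\frac12-v$, which completes the induction.

Consequently $z\ge\frac1{20}>\frac1{40}=f(\frac14,0)$. $\Box$

\medskip
The traditional method with Bisection fails for a different reason: its estimate $\mu$ can decrease.

\begin{theorem}\label{trad}
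Let $n\ge3$ and $D=[0,\frac32]\times[0,\frac54]\times[0,1]^{n-2}$. For any $r,C,\xi$, the traditional method with Bisection fails on a maximum of two affine functions.
\end{theorem}
{\bf Proof.} By scaling, assume $\xi\le1$. Put $\zeta=\zeta_C$, $H=2(r+C)d_D$, and, for a large $B$,
\[
f_0=-x_1-x_n,\qquad W=H+B\bigl(x_1-\zeta-(\tfrac32-\zeta)x_n\bigr),\qquad f=\max\{f_0,W\}.
\]
Then $f(a)=0$ and $f(b)=H$, and the first cut is at $x_1=\zeta$. Let $X$ be the lower child and $Y$ the upper one. We have $f(b_X)=-\zeta-1$, and both end values of $Y$ equal $H$. If $Y$ is selected, its second edge is halved, and its children again have end values $H$.

We show by induction that the children of $Y$ are never selected and that $f=f_0$ at the ends of all cells in $X$. While this holds, $\mu\le2(r+C)$.

As long as $X$ is current, it has a longer diagonal and lower end values than a child of $Y$, so it is preferred. Once both $X$ and $Y$ have been subdivided, $D$ belongs to no current family, and $\mu\le\sqrt2$. A child of $Y$ then has $R_P<0\le-z_l$. So it is not selected in either case.

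A cell $P\subset X$ meeting the face $\{x_1=\zeta,\ x_n=0\}$ has $R_P\le((r+C)^2+2)d_P+\zeta$. It can be selected only if this exceeds $\zeta+1$. By regularity, all edges of such cells are at least some $\epsilon>0$ independent of $B$. These cells cover the part of $X$ where $\zeta-x_1\le\epsilon$ and $x_n\le\epsilon$. Hence every end of a cell in $X$ has $\zeta-x_1\ge\epsilon$ or $x_n\ge\epsilon$. At such a point $W\le H-\frac34B\epsilon<f_0$ for large $B$, which completes the induction.

Thus $z\ge-\zeta-1\ge-\frac74$, whereas $f=-2$ at points with $x_1=x_n=1$. $\Box$

\section{A reliable algorithm with local tuning}

Theorems \ref{hered} and \ref{part} show that, for $n\ge4$, a reliable slope method must use Bisection and must look beyond the families of the ancestors. We now show that it is enough to use all the cells inside one nearby ancestor.

Let $P^+$ be the largest cell, among $P$ and its ancestors, whose longest edge is at most $64\ell_P$. The \emph{modified algorithm} uses Bisection with
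\begin{equation}\label{new}
\mu=\bar\mu,\qquad\lambda_P=\max\{s_Q:\ Q\subseteq P^+,\ Q\text{ generated so far}\}.
\end{equation}
This estimate is still local. It does not exceed the Lipschitz constant of $f$ on $P^+$, and $d_{P^+}\le171d_P$ when $D$ is regular.

The next theorem covers weakly convex functions. These include all $C^2$ functions and finite maxima of them.

\begin{theorem}\label{upper}
Let $D$ be regular, let $f$ be Lipschitz, and let $f+\frac M2\|x\|^2$ be convex for some $M\ge0$. Consider a slope method with Bisection in which $\mu=\bar\mu$ and $\lambda_P$ is at least the value in (\ref{new}). Suppose that at some iteration
\begin{equation}\label{cond}
r\ge10^4\,(n+5Md_D/\mu),
\end{equation}
where the second term is omitted if $M=0$. Then $Y'=X^*$.
\end{theorem}
{\bf Proof.} For a generated cell $P$, consider $P$ together with all its descendants in the infinite run. Let $\Lambda_P$ be the supremum of their slopes. Let $m_P$ be the supremum of $f$ over their ends, and $\Omega_P$ the oscillation of $f$ over these ends.

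With Bisection, every child shares an end with its parent. So each end of a descendant is joined to an end of $P$ by a chain of diagonals, at most one from each generation. By Lemma \ref{basic}(a),
\begin{equation}\label{osc}
\Omega_P\le2\Lambda_Pd_P\sum_{i\ge0}(1-0.3/n)^i\le7n\Lambda_Pd_P .
\end{equation}

Call $P$ \emph{explored} if no cell $Q\subseteq P$ with $\ell_Q>\ell_P/64$ is final. We first show that $P$ is explored whenever
\begin{equation}\label{low}
m_P-z\le25n\Lambda_Pd_P+0.7Md_P^2 .
\end{equation}
Suppose that such a cell $Q$ is final. Then $P\subseteq Q^+$ and $d_P\le171d_Q$. Put
\[
\kappa=\max\{\Lambda_P,\ \Lambda_Dd_Q/d_D,\ \xi\}>0 .
\]
By (\ref{new}) and $d^{\max}\le d_D$, we have $\liminf K_Q\ge r\kappa$. Since $R_Q\le R_T\to-z$,
\[
r\kappa d_Q\le2(m_P-z)\le8550\,n\kappa d_Q+41000\,Md_Q^2 .
\]
If $M=0$, this contradicts (\ref{cond}). If $M>0$, use $d_Q\le\kappa d_D/\Lambda_D$ and $\mu\le\Lambda_D$ to obtain the same contradiction.

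The cell $D$ satisfies (\ref{low}) by (\ref{osc}), because $m_D-z=\Omega_D$. So $D$ is explored.

Now let $x^*\in X^*$, let $P_0\ni x^*$ be explored, and let $P$ be a child of $P_0$ containing $x^*$, with edges $w_j$. We show that $P$ satisfies (\ref{low}). The argument is a discrete form of the usual bound on a subgradient by the oscillation of a convex function.

Since $P_0$ is explored, every point of $P$ lies in a generated cell inside $P$ whose longest edge is at most $\ell_{P_0}/64\le\ell_P/24\le\min_jw_j/9$. So every point of $P$ is within $w_j/8$, in each coordinate $j$, of an end of such a cell.

Let $y$ be such an end for the centre of $P$. It is interior to $D$, so $f+\frac M2\|\cdot-y\|^2$ has a subgradient $\pi$ at $y$. For $x\in P$ we have $|x_j-y_j|\le\frac58w_j$, and hence
\begin{equation}\label{sub}
f(x)\ge f(y)+\langle\pi,x-y\rangle-E,\qquad E=0.2Md_P^2 .
\end{equation}
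Let $y'$ be such an end for a vertex of $P$ that maximizes $\langle\pi,\cdot\rangle$. Then $\langle\pi,y'-y\rangle\ge\frac14\sum_j|\pi_j|w_j$. Taking $x=y'$ in (\ref{sub}) gives $\sum_j|\pi_j|w_j\le4(\Omega_P+E)$. Taking $x=x^*$ now gives
\[
z\ge f(x^*)\ge f(y)-2.5(\Omega_P+E)-E\ge m_P-3.5(\Omega_P+E).
\]
Together with (\ref{osc}), this proves (\ref{low}). So $P$ is explored.

By induction, $x^*$ lies in an infinite nested sequence of selected cells, and therefore $x^*\in Y'$. Lemma \ref{basic}(c) then gives $z=f^*$ and $Y'\subseteq X^*$. $\Box$

\begin{corollary}
On a regular box, the modified algorithm with $r\ge10^4n$ has $Y'=X^*$ for every convex Lipschitz function and all $C$ and $\xi$. The same holds for Bisection with the nondecreasing global estimate $\lambda_P=\mu=\bar\mu$.
\end{corollary}
{\bf Proof.} Take $M=0$ in Theorem \ref{upper}. $\Box$

\medskip
The growth with the dimension cannot be avoided. In the following example all observed slopes stay below $\xi$, so all slope methods perform the same trials.

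\begin{theorem}\label{lower}
Let $n\ge4$ be even and $r+C\le4n/(4+C)$. For any $\xi$ there is a convex Lipschitz function on a regular box on which every slope method with Bisection fails.
\end{theorem}
{\bf Proof.} Put $\sigma=1/(2(4+C))$ and define $\beta$ by $\beta^n=(1-\sigma)/2\in(\frac7{16},\frac12)$. Let $D$ have edges $\beta,\beta^2,\dots,\beta^n$; it is regular. Let $S$ be the set of odd indices. For $k\ge1$ put
\[
d_k=\beta^{k-1}d_D,\qquad s_k=\sigma(4+C/k)\xi\le\xi/2,\qquad h_k=\sum_{i\ge k}s_id_i .
\]
Let $\Phi(0)=0$ and $\Phi(\beta^k)=h_k$, with linear interpolation between these points. The slope of $\Phi$ on $[\beta^{k+1},\beta^k]$ is a fixed multiple of $s_k$, which decreases with $k$. So $\Phi$ is increasing, convex, and Lipschitz. Take
\[
f=\Phi\bigl(\max_ju_j\bigr)-B\min_ju_j,\qquad B>h_1\beta^{-n}.
\]
This function is convex, and $f^*\le h_1-B\beta^n<0$.

We show by induction that iteration $k$ selects the corner cell, that this cell has edges $\beta^k,\dots,\beta^{k+n-1}$ with $\beta^i$ along the coordinate $j\equiv i\pmod n$, and that $\bar\mu\le\xi$. This is clear for $k=1$.

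Assume it holds up to $k$. The edge $\beta^k$ is cut. Since $n$ is even, $f(p)=h_k$ and $f(q)=h_{k+1}$. Also $\hat K=(4+C/k)\xi$, so (\ref{corner}) gives the new edge $\beta^k(1-\sigma)/2=\beta^{k+n}$. Since $n\ge4$, both $p'$ and $q'$ have a zero coordinate, and so $f(p')=h_{k+2}$ and $f(q')=h_{k+1}$.

The new corner cell has slope $s_{k+1}$. Its sibling has end values $h_k,h_{k+1}$ and a diagonal between $d_k/2$ and $d_k$, so its slope is at most $\xi$. Hence at iteration $k+1$ all cells have the same estimate $K\le(r+C)\xi$.

Put $\rho_i=Kd_i-h_i-h_{i+1}$. The corner cell has $2R=\rho_{k+1}$, and the sibling created at iteration $i\le k$ has $2R<\rho_i$. Since $1-\beta\le\ln(16/7)/n\le0.83/n$,
\[
\rho_{i+1}-\rho_i\ge\xi d_i\bigl(4\sigma(1+\beta)-(r+C)(1-\beta)\bigr)\ge\xi d_i\,\frac{3.58-3.32}{4+C}>0 .
\]
So the corner cell is selected again, which completes the induction. All trial values are among the $h_k$, and therefore $z=0>f^*$. $\Box$

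\section{Theoretical comparison}

Table \ref{tab} collects the results. For fixed $C$ and $\xi$ and even $n$, the least reliability parameter with which some slope method solves all convex problems on regular boxes has exact order $n$. A local estimate attains this order.

\begin{table}[h]
\caption{Values of $r$ that solve all convex Lipschitz problems on regular boxes}\label{tab}
\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
Strategy & Estimate & Dimension & Result\\ \hline
Partition $2^n$ & any slope method & $n\ge2$ & no $r$ suffices\\ \hline
Bisection & NDAL & $n\ge2$ & no $r$ suffices\\ \hline
Bisection & traditional & $n\ge3$ & no $r$ suffices\\ \hline
Bisection & any hereditary & $n\ge4$ & no $r$ suffices\\ \hline
Bisection & modified, (\ref{new}) & all $n$ & $r\ge10^4n$ suffices\\ \hline
Bisection & any slope method & even $n\ge4$ & $r>\frac{4n}{4+C}-C$ is needed\\ \hline
\end{tabular}
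\end{center}
\end{table}

These are worst-case statements about infinite runs, and they do not conflict with the experiments of \cite{KPS}. In Theorems \ref{linear}--\ref{hered} the lost cell is small when $r$ is large, so the failure may appear only at high accuracy. The constant $10^4$ has not been optimized and is not a practical recommendation. The lower bound for odd $n$, the traditional method with Bisection in the plane, and general hereditary estimates for $n=2,3$ are not settled here.

\end{document}
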